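# A short proof of global convergence for the hybrid Dai–Liao method hDL⁺ with bounded parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid Dai–Liao method hDL⁺ is a conjugate gradient (CG) method recently proposed by Mehamdia et al. for large-scale minimization and neural network training. We give a short, self-contained proof of its global convergence under the strong Wolfe line search. The objective is assumed to be continuously differentiable with a bounded level set and, as in the original proof, the Dai–Liao parameter is assumed to be bounded above. Lipschitz continuity of the gradient, the Zoutendijk condition and Property (∗) are not needed. In the parameter range that guarantees sufficient descent, the same estimates bound the smallest gradient norm in $N$ iterations by $O(N^{-1/2})$. A smooth example in the plane shows that the convergence theorem is false without the upper bound on the parameter, which the original paper leaves implicit.

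**Keywords:** conjugate gradient method; Dai–Liao method; strong Wolfe line search; global convergence

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Training a neural network leads to a large nonconvex minimization problem, for which CG methods are attractive because they store only a few vectors. Mehamdia et al. [11] designed the hDL⁺ method for such problems and applied it to breast cancer and electrocardiogram data. Their main theorem [11, Theorem 5.1] states that the gradients $H_k$ at the iterates satisfy $\liminf_{k\to\infty}\|H_k\|=0$.

Their proof follows the standard route for nonconvex functions. Gilbert and Nocedal [7] introduced it for the nonnegative Polak–Ribière–Polyak (PRP) method. Dai and Liao [5] adapted it to their own method, and Hager and Zhang [8] gave a more compact variant. In [11] the argument has four stages. One verifies Property (∗), which says that short steps give small CG parameters. One deduces from the Zoutendijk condition that the normalized directions change slowly. One then quotes a lemma that provides blocks of iterations in which most steps are long. Finally, one shows that such a block cannot fit in a bounded set.

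We show that none of these stages is needed for hDL⁺. The definition of the method bounds the Dai–Liao parameter from below, and the analysis in [11] bounds it from above. Together, the two bounds control $\|H_{k+1}-H_k\|^2$ by the decrease of the objective. If the gradients stayed away from zero, the CG parameter would therefore tend to zero, and this quickly contradicts the curvature condition of the line search. The complete proof consists of Lemma 3.1 and the proof of Theorem 4.1.

Section 2 fixes the notation and credits the earlier ideas that we use. Section 3 states the algorithm and treats the descent property. Section 4 proves global convergence and a rate. Section 5 shows that the upper bound on the parameter cannot be dropped, and Section 6 concludes.

## 2. Conjugate gradient methods

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $\|\cdot\|$ is the Euclidean norm. To minimize $f$, a CG method computes

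$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-H_0,\qquad d_{k+1}=-H_{k+1}+\beta_kd_k, \tag{2.1}$$

where $H_k=\nabla f(x_k)$. We write $s_k=\alpha_kd_k$ and $y_k=H_{k+1}-H_k$. For fixed $0<\delta<\sigma<1$, the step size $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta H_k^Ts_k, \tag{2.2}$$

$$|H_{k+1}^Td_k|\le-\sigma H_k^Td_k. \tag{2.3}$$

When $H_k^Td_k<0$, condition (2.3) gives

$$d_k^Ty_k\ge(1-\sigma)|H_k^Td_k|>0. \tag{2.4}$$

Dai and Liao [5] proposed the parameter

$$\beta_k^{DL+}=\max\left\{\frac{H_{k+1}^Ty_k}{d_k^Ty_k},0\right\}-t\,\frac{H_{k+1}^Ts_k}{d_k^Ty_k}.$$

Hager and Zhang [8, 9] and Dai and Kou [4] studied related formulas in which $t$ is a multiple of $\|y_k\|^2/s_k^Ty_k$. The completion of a square in Theorem 3.1 below is Hager and Zhang's; see also Babaie-Kafaki [2]. Aminifard and Babaie-Kafaki [1] gave Dai–Liao extensions of a hybrid method and proved convergence without convexity. Li et al. [10] dispensed with Lipschitz continuity for a different method, by building a cap on $\beta_k$ into its definition.

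The closest precedents for our argument are two ideas of Powell. In [12] he used the boundedness of $\|y_k\|^2/s_k^Ty_k$ to analyze the BFGS method on convex functions. In [13] he showed that the PRP method with exact line searches converges if the steps tend to zero. Our observation is that the hypotheses on hDL⁺ supply the first bound without convexity. This forces $y_k\to0$, which can take the place of the hypothesis $s_k\to0$.

## 3. The hDL⁺ conjugate gradient algorithm

### 3.1. The conjugate gradient formula and the algorithm

Fix $\mu\ge0$, $\varsigma\ge1$ and $\varpi>0$, and put

$$\Phi_k=\frac{|H_{k+1}^TH_k|\,H_{k+1}^TH_k}{\|H_k\|^2},\qquad \rho_k=1-\min\left\{0,\frac{\varsigma\Phi_k}{\|H_{k+1}\|^2}\right\},\qquad \tau_k=\frac{|H_{k+1}^Td_k|}{-H_k^Td_k}.$$

Formula (4.1) of [11] can be written as

$$\beta_k=b_k-t_k\frac{H_{k+1}^Ts_k}{D_k},\qquad t_k\ge\varpi\frac{\|y_k\|^2}{s_k^Ty_k}, \tag{3.1}$$

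where $D_k$ and $b_k$ are defined in two cases.

*Case (i).* If $H_{k+1}^Td_k\le0$ or $d_k^Ty_k\le\|H_k\|^2$, then

$$D_k=\max\{\|H_k\|^2,d_k^Ty_k\}+\mu|H_{k+1}^Td_k|,\qquad b_k=\frac{1-\tau_k}{\rho_k}\cdot\frac{\|H_{k+1}\|^2-\max\{\Phi_k,0\}}{D_k}.$$

*Case (ii).* Otherwise,

$$D_k=\max\{\|H_k\|^2,d_k^Ty_k\}=d_k^Ty_k,\qquad b_k=\frac{\max\{H_{k+1}^Ty_k,0\}}{D_k}.$$

The Dai–Liao parameter $t_k$, written $t$ in [11], may be constant or may vary with $k$.

**Algorithm 1 (hDL⁺).**

- **Step 0.** Choose $x_0$, and set $d_0=-H_0$ and $k=0$.
- **Step 1.** Find $\alpha_k>0$ satisfying (2.2) and (2.3), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 2.** Compute $\beta_k$ from (3.1) and $d_{k+1}$ from (2.1). Increase $k$ by one and return to Step 1.

The algorithm stops as soon as a gradient vanishes. The convergence theorem concerns infinite runs, and it implies that any positive stopping tolerance is reached. For $\tau_k$ to be defined we need $H_k^Td_k\ne0$. Hence, by (2.3), every iteration of a run satisfies $H_k^Td_k<0$ and (2.4).

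The next lemma is all that the convergence proof needs from the two cases.

**Lemma 3.1.** *At every iteration,*

$$D_k\ge\max\{\|H_k\|^2,d_k^Ty_k\}\qquad\text{and}\qquad 0\le b_k\le\frac{\|H_{k+1}\|\,\|y_k\|}{D_k}.$$

*Proof.* The bound on $D_k$ holds by definition. In Case (ii), the bound on $b_k$ is the Cauchy–Schwarz inequality. In Case (i), we have $0\le\tau_k\le\sigma<1$, $\rho_k\ge1$, and

$$\|H_{k+1}\|^2-\max\{\Phi_k,0\}=\Big(\min_{c\ge0}\|H_{k+1}-cH_k\|\Big)^2,$$

since the minimum is attained at $c=\max\{H_{k+1}^TH_k,0\}/\|H_k\|^2$. The choices $c=0$ and $c=1$ bound this minimum by $\|H_{k+1}\|$ and by $\|y_k\|$. Its square is therefore at most their product. □

### 3.2. The sufficient descent property

Lemma 3.1 also gives the descent theorem [11, Theorem 4.1] without further case distinctions. This theorem shows that the formulas above never break down when $\varpi>1/4$, which is the range considered in [11]. It is not used in the proof of our Theorem 4.1.

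**Theorem 3.1.** *If $\varpi>1/4$ and $\phi=1-\frac1{4\varpi}$, then $H_k^Td_k\le-\phi\|H_k\|^2$ at every iteration.*

*Proof.* The claim is clear for $k=0$. If it holds for $k$, then so does (2.4), and (3.1) gives $t_k\alpha_k\ge\varpi\|y_k\|^2/D_k$. With $z=\|y_k\|\,|H_{k+1}^Td_k|/D_k$, Lemma 3.1 yields

$$H_{k+1}^Td_{k+1}+\|H_{k+1}\|^2=\beta_kH_{k+1}^Td_k\le\|H_{k+1}\|z-\varpi z^2\le\frac{\|H_{k+1}\|^2}{4\varpi}.\qquad\square$$

## 4. Global convergence

The analysis in [11] rests on three assumptions.

**Assumption 1.** *The set $S=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *The gradient of $f$ is Lipschitz continuous on an open convex set containing $S$.*

**Assumption 3.** *There is a constant $T$ such that $t_k\le T$ for all $k$.*

Assumption 3 is automatic when $t$ is a fixed number. It is not displayed in [11], but it is used in the proofs of Lemmas 5.2 and 5.4 there, where $t$ is majorized by a constant $T$. Section 5 shows that the theorem is false without it. We do not need Assumption 2, so the following result contains [11, Theorem 5.1].

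**Theorem 4.1.** *Under Assumptions 1 and 3, every infinite run of the hDL⁺ algorithm satisfies*

$$\liminf_{k\to\infty}\|H_k\|=0.$$

*Proof.* Put $a_k=-H_k^Ts_k>0$. By (2.2), the values $f(x_k)$ decrease and the iterates stay in the compact set $S$. Hence $\|H_k\|\le\Gamma$ for some constant $\Gamma$, and $\delta a_k\le f(x_k)-f(x_{k+1})\to0$.

By (2.3), $|H_{k+1}^Ts_k|\le a_k$, and so $s_k^Ty_k\le2a_k$. The two bounds on $t_k$ and Lemma 3.1 now give

$$\varpi\|y_k\|^2\le t_k\,s_k^Ty_k\le2Ta_k,\qquad |\beta_k|\le\frac{\|H_{k+1}\|\,\|y_k\|+Ta_k}{\|H_k\|^2}. \tag{4.1}$$

In particular, $y_k\to0$.

Suppose that $\liminf\|H_k\|>0$. Then $\beta_k\to0$ by (4.1). Thus $\|d_{k+1}\|\le\Gamma+\frac12\|d_k\|$ for large $k$, and $\{d_k\}$ is bounded. It follows that $d_k^Ty_k\to0$, and so $H_k^Td_k\to0$ by (2.4). But then (2.1) gives

$$\|H_{k+1}\|^2=\beta_kH_{k+1}^Td_k-H_{k+1}^Td_{k+1}\to0,$$

a contradiction. □

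The main theorem is now proved, and the remaining results are supplements. The first shows that (4.1) also gives a rate, even when the level set is unbounded.

**Theorem 4.2.** *Let $\varpi>1/4$, let Assumption 3 hold, and suppose that $\Delta=f(x_0)-\inf f$ is finite. After $N\ge1$ iterations of the hDL⁺ algorithm,*

$$\min_{0\le k\le N}\|H_k\|^2\le\frac{34\,T\Delta}{\delta(1-\sigma)^2\phi^4N}.$$

*Proof.* Let $\gamma=\min_{0\le k\le N}\|H_k\|$, which we may assume to be positive. Put

$$\kappa=(1-\sigma)\phi,\qquad r_k=\frac{\|d_k\|}{\|H_k\|},\qquad u_k=\frac{\|y_k\|}{\kappa\gamma}.$$

Then $r_0=1$, and $r_N\ge\phi$ by Theorem 3.1. For $k<N$, the same theorem and (2.4) give $\kappa\|H_k\|^2\le\|d_k\|\|y_k\|$, so that $1/r_k\le u_k$.

The derivation of (4.1) did not use Assumption 1. It gives $\|y_k\|^2\le8Ta_k$ and, together with (2.1),

$$\frac{r_{k+1}}{r_k}\le\frac1{r_k}+\frac{\|y_k\|}{\gamma}+\frac{Ta_k}{\gamma^2}\le2u_k+\frac{Ta_k}{\gamma^2}\le\frac\phi2+\frac{17\,Ta_k}{\phi\kappa^2\gamma^2}.$$

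The last step uses $2u_k\le\phi/2+2u_k^2/\phi$. By (2.2), $\sum_{k<N}a_k\le\Delta/\delta$. The arithmetic–geometric mean inequality now yields

$$\phi\le r_N^{1/N}\le\frac1N\sum_{k<N}\frac{r_{k+1}}{r_k}\le\frac\phi2+\frac{17\,T\Delta}{\delta\phi\kappa^2\gamma^2N}.$$

Solving for $\gamma^2$ gives the claim. □

## 5. An example with an unbounded parameter

The benchmark experiments in [11] use $\sigma=1/10$, $\varsigma=2$ and the Dai–Kou rule

$$t_k=\frac{\|y_k\|^2}{s_k^Ty_k}, \tag{5.1}$$

which is admissible in (3.1) for every $\varpi\le1$. We show that, even with these choices, Assumptions 1 and 2 alone do not imply convergence. Thus Assumption 3 is needed in the statement of the theorem, and not only in its proofs.

We prescribe the iterates first and fit a function to them afterwards. This is the strategy of the counterexamples of Powell [14] and Dai [3], recently used also by Diao [6].

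**Proposition 5.1.** *Let $\sigma=1/10$, $\varsigma=2$, $\mu\ge0$ and $0<\delta<\sigma$, and let $t_k$ be given by (5.1). There are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying Assumptions 1 and 2, and an infinite run of the hDL⁺ algorithm with $\|H_k\|\ge1/100$ for all $k\ge1$.*

*Proof.* Under (5.1), $\beta_k$ depends only on $H_k$, $H_{k+1}$ and $d_k$. We may therefore choose the gradients before the step sizes.

*Step 1: Gradients and directions.* For a small $\varepsilon>0$, let $H_0=(-\varepsilon,0)$ and $H_1=(0,1)$. Then $\beta_0=\varepsilon^{-2}$ and $d_1=(1/\varepsilon,-1)$. Write

$$H_k=(e_k,h_k),\qquad d_k=X_k(1,m_k),\qquad q_k=-H_k^Td_k.$$

For odd $k$, set $h_k=1$ and $p_k=\|H_k\|^2/10$. For even $k\ge2$, set $h_k=-1/100$ and $p_k=0$. Choose $e_{k+1}$ so that $H_{k+1}^Td_k=p_k$. Together with (2.1), this means that for $k\ge1$

$$e_{k+1}=\frac{p_k}{X_k}-h_{k+1}m_k,\qquad X_{k+1}=\beta_kX_k-e_{k+1},\qquad m_{k+1}-m_k=\frac{m_ke_{k+1}-h_{k+1}}{X_{k+1}}. \tag{5.2}$$

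Let $k$ be odd. Since $H_k^Td_{k-1}=0$, we have $q_k=\|H_k\|^2$ and $d_k^Ty_k=1.1\|H_k\|^2$. So Case (ii) applies, and

$$\beta_k=\frac{11\max\{H_{k+1}^Ty_k,0\}-\|y_k\|^2}{12.1\,\|H_k\|^2}.$$

If $\beta_k<0$, then $q_{k+1}=\|H_{k+1}\|^2-\beta_kp_k>\|H_{k+1}\|^2$, and Case (i) gives

$$\beta_{k+1}=\frac{\|H_{k+2}\|^2-\max\{\Phi_{k+1},0\}}{\rho_{k+1}q_{k+1}}.$$

These expressions are functions of $(e_k,e_{k+1})$ and of $(e_k,e_{k+1},e_{k+2})$, respectively. They are continuous near the origin and do not depend on $k$ or $\varepsilon$. At the origin,

$$\beta_k=-0.0751\ldots,\qquad q_{k+1}=0.00761\ldots,\qquad \rho_{k+1}=3,\qquad \beta_{k+1}=43.7\ldots.$$

Hence there is $\eta\in(0,1)$ such that $\beta_k<-0.07$ and $\beta_{k+1}>43$ whenever their respective arguments lie in $[-\eta,\eta]$. Take $\varepsilon=\eta/4000$. We claim that, for all $k\ge1$,

$$|e_k|\le\eta,\qquad |X_k|\ge\frac{(3/2)^k}{40\varepsilon},\qquad |m_k|\le110\varepsilon. \tag{5.3}$$

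This holds for $k=1$. Suppose that it holds up to $k$. Then (5.2) gives $|e_{k+1}|\le120\varepsilon\le\eta$. For $1\le j\le k$ we have $|X_j|\ge100$, so $X_{j+1}/X_j$ is less than $-0.06$ for odd $j$ and greater than $42$ for even $j$. Since $X_1=1/\varepsilon$ and $0.06\cdot42>(3/2)^2$, the bound on $|X_{k+1}|$ follows. Finally,

$$|m_{k+1}|\le\varepsilon+\sum_{j=2}^{k+1}\frac2{|X_j|}\le110\varepsilon.$$

This proves (5.3). In particular, the recursion is well defined, the $q_k$ are positive and bounded, and (2.3) holds. The signs of $X_0,X_1,X_2,\ldots$ repeat the pattern $+,+,-,-$.

*Step 2: Iterates.* Let $\xi_0=-2$, and let $\xi_k=-\cos(k\pi/2)+1/(4k)$ for $k\ge1$. By the sign pattern, $\alpha_k=(\xi_{k+1}-\xi_k)/X_k$ is positive. Starting from $x_0=(-2,0)$, these step sizes give points $x_k=(\xi_k,\zeta_k)$.

Call a sequence *small* if it is $O((2/3)^k)$. By (5.2) and (5.3), $m_k$ has a limit $m$, and both $m_k-m$ and $B_k=e_k+mh_k$ are small. The increments of $\zeta_k-m\xi_k$ equal $(m_k-m)(\xi_{k+1}-\xi_k)$, so this sequence has a limit $c$. With $w(\xi,\zeta)=\zeta-m\xi-c$, the sequence $w(x_k)$ is small. In particular, $\{x_k\}$ is bounded. The sequences

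$$a_k=\alpha_kq_k,\qquad v_k=\sum_{j\ge k}a_j,\qquad A_k=v_k-h_kw(x_k)$$

are small as well.

*Step 3: The function.* Choose a bounded smooth function $h$ that equals $0$ near $-2$, equals $1$ near $[0,\frac14]$, and equals $-1/100$ near $[-1,-\frac34]\cup[1,\frac54]$. Then $h(\xi_k)=h_k$ and $h'(\xi_k)=0$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$, and put

$$F(\xi)=\sum_{k\ge0}\big(A_k+B_k(\xi-\xi_k)\big)\,\chi\big(10(k+1)^2(\xi-\xi_k)\big).$$

The terms have disjoint supports, because $|\xi_j-\xi_k|\ge1/(2(k+1)^2)$ for $j>k$. Since $A_k$ and $B_k$ are small, the series and all its termwise derivatives converge uniformly. Thus $F$ is bounded and smooth, with $F(\xi_k)=A_k$ and $F'(\xi_k)=B_k$.

Let $Q$ be a smooth function that vanishes on an open disc containing all the $x_k$ and equals $\|x\|^2$ for large $\|x\|$. Define

$$f(\xi,\zeta)=h(\xi)\,w(\xi,\zeta)+F(\xi)+Q(\xi,\zeta).$$

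This function is smooth and coercive, so Assumptions 1 and 2 hold. Moreover, $f(x_k)=v_k$ and $\nabla f(x_k)=(B_k-mh_k,h_k)=H_k$. Therefore $f(x_{k+1})-f(x_k)=-a_k\le-\delta a_k$, which is (2.2). The sequence $\{x_k\}$ is thus a run of the algorithm on $f$, and $\|H_k\|\ge|h_k|\ge1/100$ for $k\ge1$. □

## 6. Conclusions

For a continuously differentiable objective with a bounded level set, the global convergence of hDL⁺ with a bounded Dai–Liao parameter follows in a few lines from the two inequalities (4.1). When $\varpi>1/4$, they also give an $O(N^{-1/2})$ bound on the smallest gradient norm. The upper bound on the parameter cannot be omitted, even for the Dai–Kou rule.

The argument relies on the lower bound for $t_k$ in (3.1), which is part of the definition of hDL⁺. It therefore does not replace the Gilbert–Nocedal analysis for methods that impose no such bound.
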